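\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\ZM}{\mathcal{Z}}
\newcommand{\NM}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OM}{\mathcal{O}}
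\newcommand{\fH}{\mathcal{H}}

\title{The Dimension Cost of Smoothing Monotone Operators\\ with H\"older Continuous Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the $(p-1)$-th derivative of a monotone operator on $\RB^d$ be $\nu$-H\"older continuous, with $p\geq2$ and $\nu\in[0,1)$.
Up to accuracy $\delta$, the universal tensor extragradient method converges as if this derivative were Lipschitz with a dimension-free constant $\MM_{p,\nu}(\delta)$.
We ask whether the operator is actually close to one with such a constant, and show that in general it is not.
The best constant available in the worst case is $\Theta(d^{(1-\nu)/2}\MM_{p,\nu}(\delta))$.
The lower bound holds for gradients of convex functions and for every approximating map, and the same power of $d$ is necessary when only objective values are approximated.
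Consequently, on the unit ball of a Hilbert space, uniform approximation cannot in general improve the H\"older exponent of a second or higher derivative of a function.
\end{abstract}

\section{Introduction}

Let $\ZM\subseteq\RB^d$ be a closed convex set of diameter at most $D$, and let $F$ be a monotone operator. The associated variational inequality (VI) is to
\begin{align}
\label{eq:VI}
\text{find }\z^*\in\ZM\quad\text{with}\quad\inner{F(\z^*)}{\z-\z^*}\geq0\quad\text{for every }\z\in\ZM.
\end{align}
Tensor methods of order $p$ solve \eqref{eq:VI} using the derivatives of $F$ up to order $p-1$.
If $\nabla^{p-1}F$ is Lipschitz continuous, extragradient-type methods reach accuracy $\epsilon$ in $\OM(\epsilon^{-2/(p+1)})$ steps~\cite{MS12,ABJS22}.
The optimal complexity was recently shown to be $\Theta(\epsilon^{-2/(3p-1)})$~\cite{ZW26,ZC26,JY26}.

Liu, Lui and Luo~\cite{LLL22} assume only that $\nabla^{p-1}F$ is $\nu$-H\"older continuous with some constant $H$.
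Their universal tensor extragradient method (UTEG) takes the steps designed for $\nu=1$.
Unless one of its trial points is already a $\delta$-weak solution, its weak gap after $K$ iterations is $\OM(\MM_{p,\nu}(\delta)D^{p+1}K^{-(p+1)/2})$, where, up to a factor depending on $p$ and $\nu$,
\begin{align}
\label{eq:M}
\MM_{p,\nu}(\delta)=H\left(\frac{HD}{\delta}\right)^{(1-\nu)/(p-1+\nu)}.
\end{align}
This is the guarantee for a Lipschitz derivative with constant $\MM_{p,\nu}(\delta)$.
Similar effective constants appear in universal methods for minimization~\cite{Nes15,GN20}.

In a fixed dimension, \eqref{eq:M} has a direct meaning. Mollifying $F$ changes it by at most $\delta/D$ and produces a Lipschitz $(p-1)$-th derivative with a constant of this size.
Since \eqref{eq:M} does not involve $d$, it is natural to ask:
\begin{quote}
\emph{Is $F$ always within $\delta/D$ of an operator whose $(p-1)$-th derivative is Lipschitz with constant $\OM(\MM_{p,\nu}(\delta))$, or at least with some dimension-free constant?}
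\end{quote}
If so, H\"older problems would be small perturbations of Lipschitz problems, uniformly in the dimension.

For $p=1$, dimension-free smoothing is classical. The Yosida approximation $F_\lambda$ is monotone, $\lambda^{-1}$-Lipschitz, and satisfies $\|F_\lambda(\z)-F(\z)\|\leq H(\lambda\|F(\z)\|)^\nu$.
The Lasry--Lions regularization~\cite{LL86} plays the same role for objective functions.
The closest negative result is due to Nemirovskii and Semenov~\cite{NS73}; see also Wells~\cite{Wel73}.
They showed that on a Hilbert ball, a function with Lipschitz gradient need not be a uniform limit of functions with uniformly continuous Hessian.
This corresponds to the endpoint $p=2$, $\nu=0$, where no continuity of the Hessian is assumed.
Obstructions at fractional exponents are known for maps between non-Hilbertian $L_r$ spaces~\cite{Tsa93,BL00}.
Approximation by $C^\infty$ functions without bounds on their higher derivatives is a different problem~\cite{MO24}.
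In optimization, higher-order smoothing is usually done by convolution, with constants that grow with the dimension~\cite{AH18,GKNS21}.
Kornowski and Shamir~\cite{KS22} proved that such growth is necessary for oracle-efficient first-order smoothers.
To our knowledge, the question above has not been addressed for any $p\geq2$ and $\nu\in(0,1)$.

We answer it negatively and determine the exact loss.
\begin{itemize}
\item For every $p\geq2$ and $\nu\in[0,1)$, the best Lipschitz constant in the worst case is
\[
\Theta\big(d^{(1-\nu)/2}\,\MM_{p,\nu}(\delta)\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). More generally, raising the exponent from $\nu$ to $\mu$ costs $d^{(\mu-\nu)/2}$.
The lower bound puts no restriction on how the approximation is found.
If it must be monotone, the formula is unchanged for $p=2$, and the power of $d$ is unchanged for all $p$.
\item The same power of $d$ is sharp for approximating the values of a convex function with a $\nu$-H\"older $p$-th derivative (Theorem~\ref{thm:scalar}). This extends the Nemirovskii--Semenov phenomenon to every order $p\geq2$ and every fractional exponent (Corollary~\ref{cor:hilbert}).
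\end{itemize}
Table~\ref{table:main} places these results next to the earlier ones.

\begin{table}[t]
\caption{Worst-case dependence on $d$ of the Lipschitz constant needed to approximate, to a fixed accuracy, a problem whose highest derivative is $\nu$-H\"older continuous.}
\label{table:main}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Order & H\"older parameter & Dependence on $d$ & Reference\\
\midrule
$p=1$ & $0<\nu<1$ & none & Yosida approximation, \cite{LL86}\\
$p=2$ & $\nu=0$ & unbounded & \cite{NS73}\\
$p\geq2$ & $0\leq\nu<1$ & $\Theta(d^{(1-\nu)/2})$ & Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:scalar}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the setting.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for operators.
Section~\ref{sec:scalar} treats objective values and Hilbert space.
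Section~\ref{sec:discussion} returns to tensor methods.

\section{Preliminaries}
\label{sec:prelim}

Vectors carry the Euclidean norm, multilinear maps carry the induced operator norm, and $B_r$ is the closed ball of radius $r$ about the origin.
Throughout, $p\geq2$ is an integer, $0\leq\nu<\mu\leq1$, and
\[
q=p-1+\nu.
\]
The letters $c$, $C$ and $d_0$ denote positive constants that depend only on $p$ and $\nu$ and may change between occurrences.
For a $C^{p-1}$ map $G$ on a convex set, we write
\[
\fH_{p,\mu}(G)=\sup_{\x\neq\y}\frac{\|\nabla^{p-1}G(\x)-\nabla^{p-1}G(\y)\|}{\|\x-\y\|^\mu}.
\]

\begin{assumption}
\label{ass:main}
The operator $F:\RB^d\to\RB^d$ is monotone and $C^{p-1}$, with $\fH_{p,\nu}(F)\leq H$. The set $\ZM$ is closed and convex, with diameter at most $D$.
\end{assumption}

In~\cite{LLL22} the conditions on $F$ are imposed only on $\ZM$.
Our hard instances satisfy them on all of $\RB^d$, and our upper bound uses them on a neighborhood of $\ZM$.

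\begin{definition}[$\delta$-surrogate]
A $C^{p-1}$ map $G:\ZM\to\RB^d$ is a $\delta$-surrogate of $F$ if $\|G(\z)-F(\z)\|\leq\delta/D$ for all $\z\in\ZM$.
\end{definition}

The weak gap of $\z\in\ZM$ is $\max_{\vu\in\ZM}\inner{F(\vu)}{\z-\vu}$, and $\z$ is a $\delta$-weak solution if its weak gap is at most $\delta$.
Replacing $F$ by a $\delta$-surrogate changes every weak gap by at most $\delta$.
The relevant length scale is
\begin{align}
\label{eq:t}
t_\delta=\left(\frac{\delta}{HD}\right)^{1/q},\qquad\text{so that}\qquad\MM_{p,\nu}(\delta)=Ht_\delta^{\nu-1}.
\end{align}

We use four standard facts; see~\cite{LT91,BLM13}. Below, $\sigma_1,\ldots,\sigma_n$ are independent uniform signs.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Nets.} The unit sphere of $\RB^d$ has a $1/(2p)$-net $\NM$ with $|\NM|\leq(4p+1)^d$. For $j\leq p$, the norm of a $j$-linear map from $(\RB^d)^j$ to a seminormed space is at most twice its maximum over $\NM^j$.
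\item \emph{Gaussian concentration.} If a closed set has standard Gaussian measure at least $1/2$, its $s$-neighborhood has measure at least $1-e^{-s^2/2}$. If $X\sim N(0,I_d/d)$, then $\Pr(\|X\|>2)\leq e^{-d/2}$ and $\Pr(\|X\|<1/2)\leq e^{-cd}$.
\item \emph{Contraction.} If $T\subset\RB^n$ is bounded and the functions $\chi_i$ are $1$-Lipschitz with $\chi_i(0)=0$, then $\EB\sup_{t\in T}|\sum_i\sigma_i\chi_i(t_i)|\leq2\,\EB\sup_{t\in T}|\sum_i\sigma_it_i|$.
\item \emph{Bounded differences.} If flipping $\sigma_i$ changes $S(\sigma)$ by at most $2|\lambda_i|$, then $\Pr(S>\EB S+s\|\lambda\|)\leq e^{-s^2/2}$.
\end{enumerate}

\section{Smoothing by Convolution}
\label{sec:upper}

The upper bound uses the classical Steklov construction, with a kernel chosen to track the dimension.
For $\rho>0$, let $\xi_\rho\in\RB^d$ have independent coordinates with density $\rho^{-1}\cos^2(\pi s/(2\rho))$ on $[-\rho,\rho]$.

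\begin{lemma}
\label{lem:kernel}
If a continuous $g:\RB^d\to\RB$ satisfies $|g(\x)-g(\y)|\leq\|\x-\y\|^\nu$ for all $\x\neq\y$, then $\x\mapsto\EB g(\x+\xi_\rho)$ is $5\rho^{\nu-1}$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\kappa$ be the density of $\xi_\rho$.
The coordinates of $\nabla\log\kappa(\xi_\rho)$ are independent and centered, with variance $\pi^2/\rho^2$.
Hence $\int|\inner{\nabla\kappa}{\ve}|\leq\pi/\rho$ for every unit vector $\ve$.
The function $g_1(\x)=\inf_\y\{g(\y)+\rho^{\nu-1}\|\x-\y\|\}$ is $\rho^{\nu-1}$-Lipschitz.
Since $r^\nu\leq\rho^\nu+\rho^{\nu-1}r$, it satisfies $0\leq g-g_1\leq\rho^\nu$.
The convolutions of $g_1$ and $g-g_1$ with $\kappa$ therefore have Lipschitz constants at most $\rho^{\nu-1}$ and $\pi\rho^{\nu-1}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:main}, for every $0<\delta\leq HD^{q+1}$ there is a $\delta$-surrogate $G$ with
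\begin{align}
\label{eq:upper}
\fH_{p,\mu}(G)\leq5\cdot2^pH\big(\sqrt d/t_\delta\big)^{\mu-\nu}.
\end{align}
In particular, $\fH_{p,1}(G)\leq5\cdot2^pd^{(1-\nu)/2}\MM_{p,\nu}(\delta)$.
For $p=2$, the surrogate can be chosen monotone.
For $p\geq3$, there is a monotone $\delta$-surrogate satisfying \eqref{eq:upper} with $t_\delta$ replaced by $(\delta/(3HD^2))^{1/(q-1)}$.
\end{theorem}

\begin{proof}
For $t>0$, set $\rho=t/\sqrt d$ and $\xi=\xi_\rho$, so that $\|\xi\|\leq t$. Define
\begin{align}
\label{eq:steklov}
G(\z)=\sum_{j=1}^p(-1)^{j-1}\binom pj\EB F(\z+j\xi).
\end{align}
With $\Delta_\xi F(\z)=F(\z+\xi)-F(\z)$, we have $F-G=(-1)^p\,\EB\Delta_\xi^pF$.
The difference $\Delta_\xi^{p-1}F(\z)$ is the average of $\nabla^{p-1}F(\z+(s_1+\cdots+s_{p-1})\xi)[\xi]^{p-1}$ over $s\in[0,1]^{p-1}$.
Taking one more difference gives $\|F-G\|\leq Ht^q$. Thus $G$ is a $\delta$-surrogate when $t=t_\delta$.

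Apply Lemma~\ref{lem:kernel}, with $j\rho$ in place of $\rho$, to $H^{-1}\inner{\nabla^{p-1}F(\cdot)[\vh_1,\ldots,\vh_{p-1}]}{\ve}$ for unit vectors $\vh_l$ and $\ve$.
Convolution also preserves the $\nu$-H\"older bound. Hence, with $r=\|\x-\y\|$,
\[
\|\nabla^{p-1}G(\x)-\nabla^{p-1}G(\y)\|\leq5\cdot2^pH\min\{r^\nu,\rho^{\nu-1}r\}\leq5\cdot2^pH\rho^{\nu-\mu}r^\mu.
\]
This proves \eqref{eq:upper}.

For $p=2$, use $G(\z)=\EB F(\z+\xi)$ instead.
It is monotone and obeys the same derivative estimate, and $\EB\xi=0$ gives $\|F-G\|\leq Ht^{1+\nu}$.

For $p\geq3$, the difference estimate applied to $\nabla F$ gives $\|\nabla F-\nabla G\|\leq2Ht^{q-1}$ for the map \eqref{eq:steklov}.
Fix $\z_0\in\ZM$. Then $G(\z)+2Ht^{q-1}(\z-\z_0)$ is monotone and has the same H\"older constants as $G$.
For $t\leq D$, it is within $3HDt^{q-1}$ of $F$ on $\ZM$. The stated choice of $t$ completes the proof.
\end{proof}

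\section{A Matching Lower Bound}
\label{sec:lower}

The hard operator is a sum of about $d^q$ ridge terms.
Each has amplitude $d^{-q/2}$ and oscillates over a length $d^{-1/2}$.
This is exactly as rough as the exponent $\nu$ permits, so a smoother map can barely correlate with any one term.
The terms nevertheless add up to a field of unit size.
The main work is to show that their H\"older constants do not add up.
The number $d^q$ is suggested by the fact that $\ell_{2q}^n$ has nearly Euclidean sections of dimension $n^{1/q}$~\cite{FLM77}.

Let $N$ be a standard normal variable. Fix a smooth $\psi$, supported in $(-1,1)$, with
\begin{align}
\label{eq:psi}
\EB\psi(N)^2=1,\qquad\EB[\psi(N)N^j]=0\quad(j=0,\ldots,p-1).
\end{align}
A suitable multiple of $e^{s^2/2}\vartheta^{(p)}(s)$ works for any nonzero $\vartheta\in C_c^\infty(-1,1)$.
Let $\phi(s)=\int_{-\infty}^s\psi$. This function and all its derivatives are bounded.
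Set $n=\lceil d^q\rceil$.
Given unit vectors $\va_i$ and signs $\sigma_i$, write $\w_i=\sqrt d\,\va_i$ and $\psi_i(\x)=\psi(\inner{\w_i}{\x})$, and define
\begin{align}
\label{eq:f}
f(\x)=\frac1{\sqrt{dn}}\sum_{i=1}^n\sigma_i\phi(\inner{\w_i}{\x}),\qquad
\nabla f(\x)=\sum_{i=1}^n\vb_i(\x),\qquad
\vb_i(\x)=\frac{\sigma_i\psi_i(\x)}{\sqrt n}\,\va_i.
\end{align}
Section~\ref{sec:scalar} also uses the fields $V_k=\sum_{i<k}\vb_i-\sum_{i>k}\vb_i$.
From now on, $X\sim N(0,I_d/d)$ and $\NM$ is the net in (F1).
We choose the directions first and the signs second.

\begin{lemma}
\label{lem:directions}
For $d\geq d_0$, there are unit vectors $\va_1,\ldots,\va_n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\vh\in\NM$, we can write $\inner{\w_i}{\vh}=\alpha_i(\vh)+\beta_i(\vh)$ with $\sum_i\alpha_i(\vh)^2\leq Cd$ and $\sum_i\beta_i(\vh)^{4p}\leq Cn$.
\item For every $k$, we have $\sum_{i\neq k}\inner{\w_i}{\va_k}^{4p}\leq Cn$.
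\end{enumerate}
\end{lemma}

\begin{proof}
Take independent $\gamma_i\sim N(0,I_d)$ and set $\va_i=\gamma_i/\|\gamma_i\|$.
With probability at least $1-ne^{-cd}$, every $\w_i$ equals $\gamma_i$ times a number in $(0,2]$.
It therefore suffices to show that (i) and (ii), with $\gamma_i$ in place of $\w_i$, hold with probability tending to one.

For fixed $\vh$, the vector $(\inner{\gamma_i}{\vh})_i$ is standard Gaussian in $\RB^n$.
By Markov's inequality, the set $\{\beta:\sum_i\beta_i^{4p}\leq2n\EB N^{4p}\}$ has Gaussian measure at least $1/2$.
By (F2), the vector is within distance $C\sqrt d$ of this set, except with probability $e^{-d}/|\NM|$.
A union bound gives (i).

Given $\va_k$, the variables $\inner{\gamma_i}{\va_k}$, $i\neq k$, are independent standard normals.
The sum of their $4p$-th powers has fourth central moment at most $Cn^2$.
It thus exceeds $(1+\EB N^{4p})n$ with probability at most $Cn^{-2}$.
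A union bound over $k$ gives (ii).
\end{proof}

\begin{lemma}
\label{lem:signs}
For $d\geq d_0$ and the directions of Lemma~\ref{lem:directions}, there are signs such that:
\begin{enumerate}[label=(\alph*)]
\item on $B_5$, we have $\|\nabla^jf\|\leq C$ for $0\leq j\leq p$, and $\nabla^pf$ is $\nu$-H\"older with constant $C$;
\item on $B_3$, we have $\|\nabla^jV_k(\x)[\va_k]^j\|\leq C$ for $0\leq j\leq p$ and all $k$;
\item $\EB_X\|\nabla f(X)\|^2\geq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the signs at random. For fixed $\lambda\in\RB^n$ and $\chi\in\{\phi,\phi',\ldots,\phi^{(p+1)}\}$, let
\[
S=\sup_{\x\in B_{20}}\Big|\sum_i\sigma_i\lambda_i\chi(\inner{\w_i}{\x})\Big|.
\]
Separating $\chi(0)$ and using (F3), we obtain
$\EB S\leq C\|\lambda\|+C\,\EB\|\sum_i\sigma_i\lambda_i\w_i\|\leq C\sqrt d\,\|\lambda\|$.
We will use at most $C^d$ pairs $(\lambda,\chi)$, none of which depends on the signs.
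By (F4) and a union bound, with probability at least $1-e^{-d}$ all of them satisfy
\begin{align}
\label{eq:random}
\frac{S}{\sqrt{dn}}\leq\frac{C\|\lambda\|}{\sqrt n}.
\end{align}
We show that (a) and (b) hold on this event.

\emph{Proof of (a).}
Fix $0\leq j\leq p$ and $\vh_1,\ldots,\vh_j,\ve\in\NM$, and consider
\[
T(\x)=\nabla^jf(\x)[\vh_1,\ldots,\vh_j]
=\frac1{\sqrt{dn}}\sum_i\sigma_i\phi^{(j)}(\inner{\w_i}{\x})\prod_{l=1}^j\inner{\w_i}{\vh_l}.
\]
Set
\[
\bar\alpha_i=|\alpha_i(\ve)|+\sum_l|\alpha_i(\vh_l)|,\qquad
\bar\beta_i=1+|\beta_i(\ve)|+\sum_l|\beta_i(\vh_l)|.
\]
Split $T=P+Q$, where $P$ contains the indices with $\bar\alpha_i>\bar\beta_i$.

For the indices in $P$, we have $\bar\alpha_i>1$, and the inner products of $\w_i$ with $\ve$ and the $\vh_l$ are at most $2\bar\alpha_i$ in absolute value.
Since $p+\nu\geq2$ and $dn\geq d^{p+\nu}$,
\[
\frac1{\sqrt{dn}}\sum_i\bar\alpha_i^{\,p+\nu}\leq d^{-(p+\nu)/2}\Big(\sum_i\bar\alpha_i^2\Big)^{(p+\nu)/2}\leq C.
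\]
The function $\phi^{(j)}$ is bounded and $\nu$-H\"older.
Hence $|P(\x)|\leq C$ and $|P(\x+s\ve)-P(\x)|\leq Cs^\nu$ for all $\x$ and $s>0$.

For the indices in $Q$, the same inner products are at most $2\bar\beta_i$ in absolute value.
Thus $Q$ and its derivative along $\ve$ are sums covered by \eqref{eq:random}, with weights $|\lambda_i|\leq(2\bar\beta_i)^{p+1}$.
As $2p+2\leq4p$, Lemma~\ref{lem:directions}(i) gives $\|\lambda\|\leq C\sqrt n$.
Both sums are therefore bounded by $C$ on $B_{20}$. Altogether,
\begin{align}
\label{eq:directional}
|T(\x)|\leq C,\qquad|T(\x+s\ve)-T(\x)|\leq Cs^\nu
\qquad(\ve\in\NM,\ \x,\ \x+s\ve\in B_{20}).
\end{align}

If $\nu=0$, the first bound already controls the oscillation of $T$.
If $\nu>0$ and $\x,\y\in B_5$, repeated approximation by the net gives $\y-\x=\sum_{l\geq0}s_l\ve_l$ with $\ve_l\in\NM$ and $0\leq s_l\leq4^{-l}\|\y-\x\|$.
The resulting path from $\x$ stays in $B_{20}$.
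Summing \eqref{eq:directional} along it gives $|T(\y)-T(\x)|\leq C\|\y-\x\|^\nu$.
Now (F1), applied to the supremum norm and the H\"older seminorm on $B_5$, proves (a).

\emph{Proof of (b).}
For $\ve\in\NM$,
\[
\inner{\nabla^jV_k(\x)[\va_k]^j}{\ve}
=\frac1{\sqrt{dn}}\sum_{i\neq k}\sigma_i\omega_i\big(\alpha_i(\ve)+\beta_i(\ve)\big)\phi^{(j+1)}(\inner{\w_i}{\x}),
\]
where $\omega_i=\operatorname{sign}(k-i)\inner{\w_i}{\va_k}^j$.
Lemma~\ref{lem:directions}(ii) gives $\sum_{i\neq k}\omega_i^4\leq Cn$.
By Cauchy--Schwarz, the terms with $\alpha_i$ contribute at most $C(dn)^{-1/2}\sqrt n\sqrt d=C$.
The terms with $\beta_i$ contribute at most $C$ by \eqref{eq:random}, because $\sum_{i\neq k}\omega_i^2\beta_i(\ve)^2\leq Cn$.
Then (F1) gives (b).

\emph{Proof of (c).}
The quantity $\EB_X\|\nabla f(X)\|^2$ has mean $1$ over the signs and lies in $[0,Cn]$.
It is therefore at least $1/2$ with probability at least $1/(2Cn)$.
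For $d\geq d_0$ this exceeds $e^{-d}$, so some choice of signs satisfies all three claims.
\end{proof}

Fix these directions and signs. The next lemma shows that a smoother function barely correlates with a single ridge.

\begin{lemma}
\label{lem:cancel}
Let $\Phi:\RB^d\to\RB$ be measurable with $|\Phi|\leq K_0$.
Suppose that, for each $\y\in B_2$ orthogonal to $\va_k$, the function $s\mapsto\Phi(\y+s\va_k)$ has a $\mu$-H\"older $(p-1)$-th derivative with constant $K_1$ on $|s|\leq d^{-1/2}$. Then
\[
\sqrt n\,\big|\EB[\Phi(X)\psi_k(X)]\big|\leq CK_1d^{-(\mu-\nu)/2}+CK_0\sqrt n\,e^{-d/2}.
\]
\end{lemma}

\begin{proof}
Write $X=Y+d^{-1/2}N\va_k$, where $Y\perp\va_k$ is independent of $N$.
Then $\psi_k(X)=\psi(N)$, which vanishes unless $|N|<1$.
Condition on $Y\in B_2$ and expand $\Phi$ along $\va_k$ to degree $p-1$.
The polynomial part contributes zero by \eqref{eq:psi}, and the remainder is at most $K_1d^{-(p-1+\mu)/2}$.
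The event $Y\notin B_2$ has probability at most $e^{-d/2}$.
The claim follows from $n\leq2d^{p-1+\nu}$.
\end{proof}

\begin{lemma}
\label{lem:unit}
Let $d\geq d_0$. If a $C^{p-1}$ map $G:B_4\to\RB^d$ satisfies $\|G-\nabla f\|\leq1/2$ on $B_4$, then
$1+\fH_{p,\mu}(G)\geq c\,d^{(\mu-\nu)/2}$.
\end{lemma}

\begin{proof}
Extend $G$ by $\nabla f$ outside $B_4$, so that $\|G\|\leq C\sqrt n$ everywhere.
Let $W=\EB\|\nabla f(X)\|^2\geq1/2$. Then
\[
\frac18\leq W-\frac{\sqrt W}2\leq\EB\inner{G(X)}{\nabla f(X)}
=\frac1{\sqrt n}\sum_{k=1}^n\sigma_k\,\EB\big[\inner{G(X)}{\va_k}\psi_k(X)\big].
\]
By Lemma~\ref{lem:cancel}, the right-hand side is at most $C\fH_{p,\mu}(G)d^{-(\mu-\nu)/2}+Cne^{-d/2}$.
Finally, $ne^{-d/2}\leq d^{-1/2}\leq d^{-(\mu-\nu)/2}$ for $d\geq d_0$.
\end{proof}

It remains to make the example global and convex.
Let $\zeta$ be a fixed smooth function of $\|\x\|^2$ that equals one on $B_4$ and vanishes outside $B_5$.
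Its derivatives have dimension-free bounds.
By Lemma~\ref{lem:signs}(a) and the product rule, there is $L=L(p,\nu)\geq1$ that bounds, on $\RB^d$, the derivatives of $\zeta f$ up to order $p$ and the $\nu$-H\"older constant of $\nabla^p(\zeta f)$.
For $s>0$, define
\begin{align}
\label{eq:scaled}
\bar f(\x)=\zeta(\x)f(\x)+\frac L2\|\x\|^2,\qquad f_s(\z)=\frac HL\,s^{p+\nu}\bar f(\z/s).
\end{align}
Both functions are smooth and convex.
Since $p\geq2$, the quadratic term has a constant $p$-th derivative, so $\fH_{p,\nu}(\nabla f_s)\leq H$.

\begin{theorem}
\label{thm:lower}
Let $\ZM=B_{D/2}$, let $0<\delta\leq cHD^{q+1}$, and let $d$ exceed a threshold depending only on $p,\nu,\mu$.
There is an operator $F$, the gradient of a smooth convex function, that satisfies Assumption~\ref{ass:main} and for which every $\delta$-surrogate $G$, monotone or not, obeys
\begin{align}
\label{eq:lower}
\fH_{p,\mu}(G)\geq cH\big(\sqrt d/t_\delta\big)^{\mu-\nu}.
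\end{align}
For $\mu=1$, this reads $\fH_{p,1}(G)\geq c\,d^{(1-\nu)/2}\MM_{p,\nu}(\delta)$.
\end{theorem}

\begin{proof}
Take $s=(2L)^{1/q}t_\delta$ and $F=\nabla f_s$.
The restriction on $\delta$ ensures $B_{5s}\subseteq\ZM$.
Given a $\delta$-surrogate $G$, define $\tilde G(\x)=LH^{-1}s^{-q}G(s\x)-L\x$ on $B_4$. Then
\[
\|\tilde G-\nabla f\|\leq\frac{L\delta}{HDs^q}=\frac12,\qquad
\fH_{p,\mu}(\tilde G)\leq\frac LH\,s^{\mu-\nu}\,\fH_{p,\mu}(G).
\]
Apply Lemma~\ref{lem:unit}. Its additive term $1$ is absorbed when $d$ is large, and \eqref{eq:lower} follows.
\end{proof}

\begin{remark}
The power of $d$ persists if we ask only that solutions be preserved.
Suppose that, for every $\vb\in\RB^d$, each solution of the VI for $G+\vb$ is a $\delta$-weak solution for $F+\vb$.
Taking $\vb=-G(\z)$ gives $\inner{F(\vu)-G(\z)}{\z-\vu}\leq\delta$ for all $\z,\vu\in\ZM$.
Let $F=\nabla f_s$ with $s^{p+\nu}=32L^2\delta/H$, and assume $B_{5s}\subseteq\ZM$.
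This operator is $2Hs^{q-1}$-Lipschitz.
For $\z\in B_{4s}$, take $\z-\vu$ of length $s/(8L)$ in the direction of $F(\z)-G(\z)$.
This gives $\|F(\z)-G(\z)\|\leq Hs^q/(2L)$, and the proof above yields $\fH_{p,\mu}(G)\geq cH(\sqrt d/s)^{\mu-\nu}$.
\end{remark}

\section{Approximation of Objective Values}
\label{sec:scalar}

For minimization, it is enough to approximate the objective itself.
The gradient of a nonconvex approximant may be far from $\nabla f$, so Lemma~\ref{lem:unit} does not apply.
We compare instead the two random points $X\pm\eta\nabla f(X)$.
The function $f$ tells them apart. A replacement argument in the style of Lindeberg, flipping one ridge at a time, shows that smoother functions do not.

\begin{lemma}
\label{lem:scalar}
There is $c_0=c_0(p,\nu)>0$ such that, for $d\geq d_0$, every $C^p$ function $g:B_4\to\RB$ with $|g-f|\leq c_0$ satisfies
$1+\fH_{p,\mu}(\nabla g)\geq c\,d^{(\mu-\nu)/2}$.
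\end{lemma}

\begin{proof}
By Lemma~\ref{lem:signs}(a) and (b), we can fix $\eta=\eta(p,\nu)\in(0,1]$ such that, for all $\x\in B_3$ and all $k$,
\[
\eta\big(\|V_k(\x)\|+\|\vb_k(\x)\|\big)\leq1,\qquad
f(\x+\eta\nabla f(\x))-f(\x-\eta\nabla f(\x))\geq\eta\|\nabla f(\x)\|^2.
\]
Take $c_0=\eta/16$.
Let $\Gamma(\x)=g(\x+\eta\nabla f(\x))-g(\x-\eta\nabla f(\x))$ on $B_3$, and let $\Gamma=0$ elsewhere.
Lemma~\ref{lem:signs}(c) gives
\begin{align}
\label{eq:separate}
\EB\Gamma(X)\geq\eta\big(1/2-Cne^{-d/2}\big)-2c_0\geq\eta/8.
\end{align}

Set $M=1+\fH_{p,\mu}(\nabla g)$, which we may assume finite.
Since $|g|\leq C$, the degree-$p$ Taylor polynomial of $g$ at the origin is bounded by $CM$ on $B_1$.
Restricting it to lines through the origin and using polarization gives $\|\nabla^jg(0)\|\leq CM$ for $j\leq p$.
Taylor's formula then gives $\|\nabla^jg\|\leq CM$ on $B_4$.
In particular, $\nabla^2g$ is $\mu$-H\"older with constant $CM$.

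We have $V_1-\vb_1=-\nabla f$, $V_n+\vb_n=\nabla f$, and $V_k+\vb_k=V_{k+1}-\vb_{k+1}$.
With $\z_k=\z_k(\x)=\x+\eta V_k(\x)$, telescoping gives, on $B_3$,
\begin{align}
\label{eq:telescope}
\Gamma=\sum_{k=1}^n\big[g(\z_k+\eta\vb_k)-g(\z_k-\eta\vb_k)\big]
=\frac{2\eta}{\sqrt n}\sum_{k=1}^n\sigma_k\Phi_k\psi_k+R,
\end{align}
where $\Phi_k(\x)=\inner{\nabla g(\z_k(\x))}{\va_k}$.
The second-order terms cancel in each symmetric difference. Since $n\geq d$,
\[
|R|\leq CM\sum_k\|\vb_k\|^{2+\mu}\leq CMn^{-\mu/2}\leq CMd^{-(\mu-\nu)/2}.
\]

Extend $\Phi_k$ and $R$ by zero outside $B_3$.
By Lemma~\ref{lem:signs}(b), the curve $s\mapsto\z_k(\y+s\va_k)$ has derivatives of orders $1,\ldots,p$ bounded by $C$ while $\y+s\va_k\in B_3$.
By the chain rule, $\Phi_k$ satisfies the hypothesis of Lemma~\ref{lem:cancel} with $K_0,K_1\leq CM$.
Taking expectations in \eqref{eq:telescope} gives $\EB\Gamma(X)\leq CMd^{-(\mu-\nu)/2}$.
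Together with \eqref{eq:separate}, this proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:scalar}
Let $\ZM$, $\delta$ and $d$ be as in Theorem~\ref{thm:lower}, and set $\tau=(\delta/H)^{1/(p+\nu)}$.
Every $C^p$ function $f_*$ on $\RB^d$ with $\fH_{p,\nu}(\nabla f_*)\leq H$ is uniformly within $\delta$ of a function $g$ with
\[
\fH_{p,\mu}(\nabla g)\leq CH\big(\sqrt d/\tau\big)^{\mu-\nu}.
\]
Conversely, there is a convex $f_*$ in this class such that every $C^p$ function $g$ with $|g-f_*|\leq\delta$ on $\ZM$ satisfies
\[
\fH_{p,\mu}(\nabla g)\geq cH\big(\sqrt d/\tau\big)^{\mu-\nu}.
\]
\end{theorem}

\begin{proof}
The proof of \eqref{eq:upper} uses neither monotonicity nor the dimension of the range.
Applying it to $f_*$, with $p+1$ in place of $p$ and $t=\tau$, gives the first claim.
For the second, take $f_*=f_s$ from \eqref{eq:scaled} with $s^{p+\nu}=L\delta/(c_0H)$. Decreasing the constant in the restriction on $\delta$ if necessary, we have $B_{4s}\subseteq\ZM$.
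The function $LH^{-1}s^{-(p+\nu)}g(s\x)-L\|\x\|^2/2$ is within $c_0$ of $f$ on $B_4$.
Apply Lemma~\ref{lem:scalar} and rescale as in Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}
\label{cor:hilbert}
For every $p\geq2$ and $\nu\in(0,1)$, there is a convex $C^p$ function $f_*$ on $\ell_2$ with $\fH_{p,\nu}(\nabla f_*)<\infty$ and the following property.
For all $\mu\in(\nu,1]$, all maps $G$ with $\fH_{p,\mu}(G)<\infty$, and all functions $g$ with $\fH_{p,\mu}(\nabla g)<\infty$ on the unit ball,
\[
\sup_{B_1}\|G-\nabla f_*\|\geq c,\qquad\sup_{B_1}|g-f_*|\geq c.
\]
\end{corollary}

\begin{proof}
By scaling, we may work on $B_4$.
Write $\ell_2=\bigoplus_{d\geq d_0}\RB^d$.
Let $\bar f_d$ be the function $\bar f$ of \eqref{eq:scaled} in dimension $d$, minus its affine Taylor part at the origin.
Set $f_*(\x)=\sum_d\bar f_d(\x_d)$, which converges because $0\leq\bar f_d(\x_d)\leq L\|\x_d\|^2$.
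For $j\geq2$, the norm of a block-diagonal $j$-linear form is the supremum of the norms of its blocks.
The uniform bounds on the $\bar f_d$ therefore show that $f_*$ is $C^p$ with a $\nu$-H\"older $p$-th derivative.

Suppose that $G$ is within $1/2$ of $\nabla f_*$ on $B_4$.
Restrict $G$ to the $d$-th block, project onto that block, and undo the affine terms.
Lemma~\ref{lem:unit} gives $1+\fH_{p,\mu}(G)\geq cd^{(\mu-\nu)/2}$ for every $d\geq d_0$, a contradiction.
The claim for $g$ follows in the same way from Lemma~\ref{lem:scalar}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Until it produces a $\delta$-weak solution, UTEG keeps its regularization parameter at $\OM(\MM_{p,\nu}(\delta))$~\cite{LLL22}.
On the operators of Theorem~\ref{thm:lower}, every $\delta$-surrogate has a Lipschitz constant larger than this by a factor of order $d^{(1-\nu)/2}$.
The line search is thus not estimating the smoothness of any nearby operator.
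It needs the Lipschitz-type residual bound only for steps of length at least about $t_\delta$.
Our obstruction lives at the shorter length $t_\delta/\sqrt d$, where many individually negligible oscillations add up to an error of order $\delta/D$.

The same factor limits reductions to the Lipschitz case.
The optimal method of~\cite{ZC26}, run on a monotone $\epsilon$-surrogate $G$, has the guarantee $\OM((\fH_{p,1}(G)D^{p+1}/\epsilon)^{2/(3p-1)})$.
In the worst case this contains the factor $d^{(1-\nu)/(3p-1)}$, even if the best surrogate is supplied for free.
Theorem~\ref{thm:scalar} gives the analogous conclusion for the convex minimization model of Grapiglia and Nesterov~\cite{GN20}.
These statements concern the reduction and are not oracle lower bounds. Direct analyses under H\"older continuity are dimension-free, and they cannot be replaced by smoothing.

One case is not settled here.
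For $p\geq3$ and surrogates that must be monotone, the sharp power of $d$ is $(1-\nu)/2$, but our bounds locate the power of $1/\delta$ only between $(1-\nu)/q$ and $(1-\nu)/(q-1)$.

\section{Conclusion}

Approximating a monotone operator with a $\nu$-H\"older $(p-1)$-th derivative by an operator with a Lipschitz one requires, in the worst case, the constant $\Theta(d^{(1-\nu)/2}\MM_{p,\nu}(\delta))$.
Convolution attains this order, and no nonlinear construction improves on it.
The same dependence on the dimension holds for objective values.
The dimension-free smoothing available at first order therefore has no counterpart at any higher order, whatever the H\"older exponent.

\end{document}
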